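# Sample-Complexity Bounds in Two-Stage Stochastic Optimization: Counting Submodular Blocks Instead of Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-average approximation (SAA) method replaces the distribution in a stochastic program by a sample. Consider two-stage programs with a finite decision set $X$ and inflation factor $\lambda$. Baveja et al. (2023) showed that $O(\max[\lambda^2/\epsilon^2,\lambda/\epsilon^3]\ln(|X|/\delta))$ samples give a $(1+\epsilon)$-approximation with probability $1-\delta$. They asked whether $O((\lambda/\epsilon^2)\ln(1/\delta))$ samples are enough.

In the same model, we prove the bound $O((\lambda/\epsilon^2)\ln(2\kappa/\delta))$, where $\kappa\le |X|$ is the number of *blocks* needed to cover $X$. A block is a distributive lattice, of any size, on which the costs are submodular and monotone and the inflation bound holds for increments. Our method solves the sample problem exactly after multiplying the first-stage cost by a randomized factor $1+O(\epsilon)$. For $\lambda\ge2$ and small $\epsilon,\delta$, the bound is optimal up to a constant.

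When $X$ is one block, this is the conjectured sample size, whereas unmodified SAA can need $\Omega(\ln\ln|X|)$ samples. A variant gives a $(2+\epsilon)$-approximation for two-stage stochastic vertex cover with a sample size independent of the graph.

**Keywords:** stochastic optimization • sample-average approximation • sample complexity • submodularity

## 1. Introduction

A two-stage stochastic program asks what to buy while demand is still random, given that anything missing can be bought later at a higher price. In the black-box model, the distribution can only be sampled. The sample size then determines both the data required and the size of the deterministic problem to be solved.

For a concrete example, consider a carrier that can lease any of $n$ links. A scenario is a list of connection requests, each with a prescribed route and a penalty for refusal. A link can be leased before the scenario is known, or afterward at up to $\lambda$ times the price. There are $2^n$ first-stage decisions, so a sample bound logarithmic in their number is linear in $n$. However, the links are *complements*: owning one can only increase the value of another. We show that this structure removes $n$ from the sample size, however the requests are correlated.

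### 1.1. Two-Stage Stochastic Program

We study

$$\min_{x\in X} f(x),\qquad f(x)=c(x)+Q(x),\qquad Q(x)=\mathsf E[q(x,\omega)]. \tag{1}$$

Here $X$ is finite, $c(x)$ is the first-stage cost, and $q(x,\omega)$ is the cost of the best recourse in the random scenario $\omega$. We assume that $Q$ is finite. Let $x^*$ minimize $f$, and put $Z^*=f(x^*)$. From independent samples $\omega_1,\dots,\omega_N$, the SAA method forms and minimizes

$$\hat f(x)=c(x)+\hat Q(x),\qquad \hat Q(x)=\frac1N\sum_{j=1}^N q(x,\omega_j). \tag{2}$$

We also use the same sample problem at a different *price level* $\theta>0$:

$$\hat f_\theta(x)=\theta c(x)+\hat Q(x).$$

## 2. Related Work and an Example of the Improvement

Kleywegt et al. (2002) bound the sample size of SAA in terms of a variance parameter. Shmoys and Swamy (2006) obtained bounds polynomial in $\lambda$ for a class of stochastic linear programs. Charikar et al. (2005) introduced the model used here and proved the bound $O(\lambda^2\epsilon^{-4}\ln|X|\ln(1/\delta))$. The closest work is its improvement by Baveja et al. (2023), stated as Theorem 1 below. Both proofs take a union bound over $X$.

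Bounds without such a term are known in other settings. Levi et al. (2007, 2015) give relative-error bounds for the single-item newsvendor problem, a one-dimensional instance of the structure we study. Boosted sampling (Gupta et al. 2004) gives constant-factor approximations for several problems from about $\lambda$ samples when all prices inflate by the same factor. In convex optimization, strongly convex regularization gives additive guarantees free of covering numbers (Shalev-Shwartz et al. 2010, Liu and Tong 2024). In contrast, additive guarantees for $\ell_\infty$-Lipschitz objectives on a box need a sample size linear in the dimension (Cheng et al. 2026).

Our argument is a form of algorithmic stability (Bousquet and Elisseeff 2002). Sharp tail bounds are known for uniformly stable algorithms (Bousquet et al. 2020, Nguyen-Cung and Nguyen 2026). Our discrete solutions can jump when one sample changes, so we need a different argument. Section 4 credits the ideas on which it draws.

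For an example of the improvement, let $X\subset\mathbb R^n_+$ be a finite product grid containing $0$. Let $c(x)=\sum_i v_ix_i$ with $v_i>0$, and let

$$q(x,\omega)=\min_{z\in Y_\omega}\Big\{\sum_i v_i^\omega (z_i-x_i)_+ + p_\omega(z)\Big\},\qquad 0\le v_i^\omega\le\lambda v_i. \tag{3}$$

Here $Y_\omega$ is a nonempty compact sublattice of $\mathbb R^n_+$, and $p_\omega\ge0$ is continuous and submodular. Partial minimization over a lattice preserves submodularity (Topkis 1978), so $X$ is a single block in the sense of Definition 1 below.

The leasing problem has this form, with $Y_\omega=\{0,1\}^n$ and with $p_\omega(z)$ the total penalty of the routes not contained in $z$. In particular, so does prize-collecting Steiner forest on a tree. For these problems, Theorem 1 asks for order $\max[\lambda^2/\epsilon^2,\lambda/\epsilon^3]\,(n+\ln(1/\delta))$ samples. Theorem 2 asks for order $(\lambda/\epsilon^2)\ln(2/\delta)$.

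## 3. Main Results

Throughout, $\epsilon,\delta\in(0,1)$, and we assume the three properties of Charikar et al. (2005) for all $x$ and $\omega$.

**Property 1** (Nonnegativity). $c(x)\ge0$ and $q(x,\omega)\ge0$.

**Property 2** (Empty First-Stage Action). Some action $0\in X$ has $c(0)=0$ and $q(x,\omega)\le q(0,\omega)$.

**Property 3** (Bounded Inflation Factor). For a given $\lambda\ge1$, we have $q(0,\omega)-q(x,\omega)\le\lambda c(x)$.

**Theorem 1** (Baveja et al. 2023). *For an absolute constant $K_1$ and $N=\lceil K_1\max[\lambda^2/\epsilon^2,\lambda/\epsilon^3]\ln(|X|/\delta)\rceil$, an exact minimizer $\bar x$ of $\hat f$ satisfies $f(\bar x)\le(1+\epsilon)Z^*$ with probability at least $1-\delta$.*

A function $g$ on a lattice is *submodular* if $g(x\vee y)+g(x\wedge y)\le g(x)+g(y)$ for all $x,y$.

**Definition 1.** A nonempty set $B\subseteq X$ is a *block* if it can be ordered as a distributive lattice so that, for every $\omega$:

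- **(B1)** $c$ and $q(\cdot,\omega)$ are submodular on $B$;
- **(B2)** if $x<y$ in $B$, then $c(x)<c(y)$ and $0\le q(x,\omega)-q(y,\omega)\le\lambda\,(c(y)-c(x))$.

Condition (B2) is the incremental form of Properties 2 and 3. Every singleton is a block, so every instance can be covered by at most $|X|$ blocks. If fixing $d$ binary variables always leaves a block, then $2^d$ blocks suffice, however many other variables there are.

To describe the method, set

$$\gamma=\epsilon/2000,\qquad h=2\gamma^2,\qquad r=\lceil\ln(2/\delta)\rceil .$$

For nonempty $B\subseteq X$, define

$$\Phi_B(\theta)=\min_{x\in B}\hat f_\theta(x),\qquad 
\Delta_B(\theta)=\frac{2\Phi_B(\theta)-\Phi_B(\theta-4h)-\Phi_B(\theta+4h)}{2h}.$$

The function $\Phi_B$ is concave, so $\Delta_B\ge0$. The quantity $\Delta_B(\theta)$ measures how much first-stage spending reacts to a small change in price.

**Perturbed SAA.**

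1. Independently of the sample and of one another, draw $\theta_1,\dots,\theta_r$ uniformly from $[1+4h,\,1+4h+\gamma]$.
2. Let $\bar\theta$ be one of these with the smallest value of $\Delta_X$.
3. Return any exact minimizer of $\hat f_{\bar\theta}$ over $X$.

The method solves $3r$ sample problems, all on the same sample. It does not need to know the blocks.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Fix a cover of $X$ by $\kappa$ blocks, and let*

$$N\ \ge\ K\,\frac{\lambda}{\epsilon^2}\,\ln\frac{2\kappa}{\delta}.$$

*(a) With probability at least $1-\delta$, the output $\bar x$ of perturbed SAA satisfies $f(\bar x)\le(1+\epsilon)Z^*$.*

*(b) With probability at least $1-\delta$, every exact minimizer $\bar x$ of $\hat f$ and every block $B\ni\bar x$ of the cover satisfy*

$$f(\bar x)\le(1+\epsilon)Z^*+8\Delta_B(1)\le(1+\epsilon)Z^*+8\Delta_X(1).$$

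Part (b) bounds the error of unmodified SAA by a quantity computed from the sample. It also implies Theorem 1. Indeed, the cover by singletons has $\Delta_B=0$, and the resulting sample size is smaller than in Theorem 1 by a factor of order $\max[\lambda,1/\epsilon]$. That special case needs only Bernstein's inequality. Our main contribution is the replacement of $|X|$ by $\kappa$.

### 3.1. Lower Bounds

Neither the term $\ln\kappa$ nor the perturbation can be dropped from part (a).

**Theorem 3.** *(a) Let $\lambda\ge2$, $\epsilon\le1/4$, and $\delta\le1/8$. Suppose that a method draws $N$ samples and achieves the guarantee of Theorem 2(a) on all instances covered by $\kappa$ blocks. Then $N\ge \lambda\ln(\kappa/\delta)/(300\epsilon^2)$.*

*(b) For every $N\ge1$, there is a one-block instance with $\lambda=3$ and $\log_2\log_2|X|=2N$ on which unmodified SAA always fails. Specifically, for every sample of size $N$, the function $\hat f$ has a unique minimizer $\bar x$, and $f(\bar x)>1.2\,Z^*$.*

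Consider the sample size $O((\lambda/\epsilon^2)\ln(1/\delta))$ conjectured by Baveja et al. (2023, section 7). By Theorems 2 and 3, no method achieves it on all instances. On one-block instances, perturbed SAA achieves it and unmodified SAA does not.

### 3.2. Sample Complexity in Related Models

**Continuous decisions.** Baveja et al. (2023) also ask about the samples lost to discretization. Suppose that the decisions form a box $[0,U]^n$, that $c(x)=\sum_iv_ix_i$, and that (B1) and (B2) hold coordinatewise. Convexity is not required. Every finite product grid in the box is a block. By rounding up, the grid of mesh $\rho$ (with $U/\rho$ an integer) has optimal value within $\rho\sum_iv_i$ of the continuous optimum. For this class, Theorem 2(a) applies with a sample size independent of both $n$ and $\rho$.

**Two classes of resources.** We can also allow resources to be complements within each of two classes and substitutes across the classes.

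**Theorem 4.** *Let $X=2^V$, with a given partition $V=V_1\cup V_2$, and let $c(x)=\sum_{i\in x}v_i$ with $v_i>0$. Suppose that (B2) holds for inclusion and that $x\mapsto q(x\triangle V_2,\omega)$ is submodular for every $\omega$. Then $N\ge K(\lambda/\epsilon^2)\ln(2/\delta)$ samples suffice to find $\bar x$ with $f(\bar x)\le(1+\epsilon)Z^*$ with probability at least $1-\delta$. The method exactly solves $4r$ sample problems with modified first-stage prices.*

In *stochastic vertex cover*, vertex $i$ costs $v_i>0$ in the first stage. A scenario specifies the edges to be covered and second-stage prices $v_i^\omega\in[0,\lambda v_i]$.

**Corollary 1.** *With $O((\lambda/\epsilon^2)\ln(2/\delta))$ samples and probability at least $1-\delta$, stochastic vertex cover can be approximated within $2+\epsilon$. The ratio improves to $1+\epsilon$ if all scenarios are subgraphs of a given bipartite graph. The running time is polynomial in the size of the sampled instance, $1/\epsilon$, and $\ln(1/\delta)$.*

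The ratio $2+\epsilon$ is due to Srinivasan (2007), with a sample size that grows with the graph. Theorems 3 and 4 and Corollary 1 are proved in the appendix.

## 4. Preliminaries and Main Techniques

We may assume $Z^*>0$. Otherwise, Properties 1–3 force $q(\cdot,\omega)\equiv0$ almost surely, and the upper bounds are immediate.

Put $k=\lceil\ln(8\kappa/\delta^2)\rceil$ and $K=5\cdot2000^2$; we have not optimized constants. Since $k\le5\ln(2\kappa/\delta)$ and $r+2\le4/\delta$,

$$N\ge\lambda k/\gamma^2,\qquad h>\lambda k/N,\qquad (r+2)\kappa e^{-k}\le\delta/2. \tag{4}$$

Write $\|Y\|_k=(\mathsf E|Y|^k)^{1/k}$. We use two classical inequalities.

- *Bernstein's inequality.* If $|\xi|\le L$ and $\mathsf E\xi^2\le\sigma^2$, then the mean of $N$ independent copies of $\xi$ is below $\mathsf E\xi-t$ with probability at most $\exp(-Nt^2/(2\sigma^2+4Lt/3))$.
- *Maclaurin's inequality.* For $R_1,\dots,R_M\ge0$, the average of $\prod_{j\in J}R_j$ over all $k$-element sets $J$ is at most $(\frac1M\sum_jR_j)^k$.

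The first lemma is a version of the monotonicity theorem of Topkis (1978).

**Lemma 1.** *Let $T$ be submodular on a lattice, and let $T'-T$ be strictly increasing. If $x$ minimizes $T$ and $x'$ minimizes $T'$, then $x'\le x$.*

**Proof.** We have $T(x')-T(x\wedge x')\ge T(x\vee x')-T(x)\ge0$. If $x\wedge x'<x'$, this gives $T'(x')>T'(x\wedge x')$, a contradiction. □

The second lemma is a moment form of the Chernoff bound, proved in the appendix. Its right-hand side vanishes linearly in $p$, which lets us sum it over arbitrarily many resources.

**Lemma 2.** *Let $Y$ be the average of $n\ge\lambda k/\gamma^2$ i.i.d. variables in $[0,\lambda]$ with mean $p$. Then*

$$\big\|\,(|Y-p|-2\gamma(1+p))_+\big\|_k\le2\gamma\min(1,p).$$

Let $Z_B=\min_{x\in B}f(x)$. Theorem 2 follows from three claims, proved in Section 6.

**Claim 1.** Fix a block $B$ and $\theta\in[1,1+2\gamma]$. With probability at least $1-e^{-k}$, every minimizer $y$ of $\hat f_\theta$ over $B$ satisfies $f(y)\le(1+160\gamma)Z_B+8\Delta_B(\theta)$.

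**Claim 2.** Fix a block $B$. With probability at least $1-2e^{-k}$, the following holds for all $\theta\in[1,1+2\gamma]$. If $x\in B$ minimizes $\hat f_\theta$ over $X$, then $Z_B\le(1+25\gamma)Z^*$ and $c(x)\le3Z^*$.

**Claim 3.** Fix the sample and a minimizer $\hat x$ of $\hat f$. With probability at least $1-\delta/2$ over $\theta_1,\dots,\theta_r$, we have $\Delta_X(\bar\theta)\le48\gamma\,c(\hat x)$.

**Remark 1** (On Claim 1). Within a block, adding $k$ samples moves the solution no further than changing the price by $h$. The solution is therefore bracketed by two solutions that depend symmetrically on all $N+k$ samples. This bounds the $k$th moment of its error without a union bound over the block. Computing moments by adding samples is a device also used by Campi and Garatti (2008).

For this argument, we split the error into a linear part and a nonnegative part, as Carmon et al. (2024) do for convex problems. The linear part consists of scenario-dependent prices, a discrete counterpart of the multipliers of Rockafellar and Wets (1976).

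**Remark 2** (On Claim 3). First-stage spending is nonincreasing in the price, so it cannot be very sensitive at most prices. The random price thus plays the role of a regularizer. This choice is suggested by the known correspondence between parametric submodular minimization and quadratic regularization (see Bach 2013).

## 5. Proof of Theorem 2

Suppose that a block $B$ contains a minimizer $\bar x$ of $\hat f_\theta$ over $X$. Then $\Phi_B(\theta)=\Phi_X(\theta)$, while $\Phi_B\ge\Phi_X$ everywhere. Hence $\Delta_B(\theta)\le\Delta_X(\theta)$. If the conclusions of Claims 1 and 2 hold for $B$ and $\theta$, then

$$f(\bar x)\le(1+160\gamma)(1+25\gamma)Z^*+8\Delta_B(\theta)\le(1+200\gamma)Z^*+8\Delta_B(\theta). \tag{5}$$

For part (b), apply both claims to each block of the cover, with $\theta=1$. By (4), the total failure probability is at most $3\kappa e^{-k}\le\delta$.

For part (a), note that $\theta_1,\dots,\theta_r$ lie in $[1,1+2\gamma]$ and are independent of the sample. Apply Claim 1 to the $\kappa r$ pairs $(B,\theta_l)$, apply Claim 2 to the $\kappa$ blocks, and apply Claim 3. By (4), all conclusions hold with probability at least $1-\delta$. Claim 2 at $\theta=1$ gives $c(\hat x)\le3Z^*$, so $\Delta_X(\bar\theta)\le144\gamma Z^*$. Now (5) yields

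$$f(\bar x)\le(1+1352\gamma)Z^*\le(1+\epsilon)Z^*.\qquad□$$

## 6. Proofs of Claims 1, 2, and 3

### 6.1. Auxiliary Lemmas

By Birkhoff's representation theorem, every finite distributive lattice is isomorphic to the family of down-sets of a finite partially ordered set $V$, ordered by inclusion. We identify each block with such a family. Its least element $\emptyset$ need not be the action $0$. For $u\in\mathbb R^V$ and $x\subseteq V$, write $u(x)=\sum_{i\in x}u_i$.

The next lemma is a form of the duality theory of Edmonds (1970). The appendix contains a proof.

**Lemma 3.** *Let $B$ be the family of down-sets of $V$, and let $x^\circ$ minimize $\varphi:B\to\mathbb R$. There is a linear map $g\mapsto\partial g\in\mathbb R^V$, defined on all functions $g:B\to\mathbb R$, such that:*

1. *$(\partial g)_i$ is a convex combination of increments $g(P\cup\{i\})-g(P)$ with $i\notin P$;*
2. *if $g$ is submodular, then $g(x)-g(\emptyset)\ge\partial g(x)$ for all $x\in B$, with equality at $x^\circ$ and at $V$;*
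3. *$\partial\varphi(x)\ge\partial\varphi(x^\circ)$ for all $x\in B$.*

For the rest of this subsection, $B$ is any set of decisions represented by subsets of a finite set $V$. We assume that $c$ is nondecreasing and each $q(\cdot,\omega)$ is nonincreasing under inclusion. Let $x^\circ$ minimize $f$ over $B$, and put $Z=f(x^\circ)$.

A *price system* for $B$ consists of numbers $v_i>0$ and random variables $s_i(\omega)$ with means $m_i$, for $i\in V$. Writing $s(x,\omega)=\sum_{i\in x}s_i(\omega)$, we require:

- **(S1)** $0\le s_i(\omega)\le\lambda v_i$, and $v(x)\le c(x)$ for all $x\in B$;
- **(S2)** for every $\omega$, $x^\circ$ minimizes $q(x,\omega)+s(x,\omega)$ over $B$;
- **(S3)** $x^\circ$ minimizes $c(x)-m(x)$ over $B$;
- **(S4)** $c(x^\circ)+m(V\setminus x^\circ)\le2Z$.

**Lemma 4.** *Every block has a price system.*

**Proof.** Apply Lemma 3 with $\varphi=f$. Set $v=\partial c$ and $s_i(\omega)=-(\partial q(\cdot,\omega))_i$. By linearity, $\partial f=v-m$.

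Part 1 and (B2) give $v_i>0$ and $0\le s_i(\omega)\le\lambda v_i$. Part 2 gives $v(x)\le c(x)-c(\emptyset)\le c(x)$, so (S1) holds. Part 2 also shows that every submodular $g$ satisfies

$$g(x)-g(x^\circ)\ge\partial g(x)-\partial g(x^\circ).$$

With $g=q(\cdot,\omega)$, this is (S2). With $g=c$ and part 3, it gives

$$c(x)-c(x^\circ)\ge v(x)-v(x^\circ)\ge m(x)-m(x^\circ),$$

which is (S3). Finally, the equalities in part 2 give $m(V\setminus x^\circ)=Q(x^\circ)-Q(V)\le Q(x^\circ)$, and (S4) follows. □

Given a price system, define

$$G(x)=c(x)-m(x)-c(x^\circ)+m(x^\circ),$$

$$H(x,\omega)=G(x)+q(x,\omega)+s(x,\omega)-q(x^\circ,\omega)-s(x^\circ,\omega).$$

By (S2) and (S3), every $x\in B$ satisfies

$$H(x,\omega)\ge G(x)\ge0,\qquad \mathsf E[H(x,\omega)]=f(x)-Z. \tag{6}$$

By (S4), it also satisfies

$$c(x)+m(x^\circ\setminus x)=G(x)+c(x^\circ)+m(x\setminus x^\circ)\le G(x)+2Z. \tag{7}$$

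**Lemma 5.** *Let $B$ have a price system. Let $\tilde f$, $\tilde H$, and $\tilde s_i$ be the averages of $c+q$, $H$, and $s_i$ over $n\ge N$ independent samples. Put*

$$D=\sum_{i\in V}\big(|\tilde s_i-m_i|-2\gamma(v_i+m_i)\big)_+ .$$

*Then $\|D\|_k\le4\gamma Z$, and for every $x\in B$,*

$$\tilde f(x)-\tilde f(x^\circ)\ge(1-2\gamma)\tilde H(x)-8\gamma Z-D. \tag{8}$$

**Proof.** Apply Lemma 2 to each $s_i/v_i$. Minkowski's inequality, (S1), and (S4) give

$$\|D\|_k\le2\gamma\sum_i\min(v_i,m_i)\le2\gamma\big(v(x^\circ)+m(V\setminus x^\circ)\big)\le4\gamma Z.$$

Next, by (S1), (7), and (S4),

$$(v+m)(x\triangle x^\circ)\le\big[c(x)+m(x^\circ\setminus x)\big]+\big[c(x^\circ)+m(x\setminus x^\circ)\big]\le G(x)+4Z.$$

Therefore

$$\tilde H(x)-\big(\tilde f(x)-\tilde f(x^\circ)\big)=(\tilde s-m)(x)-(\tilde s-m)(x^\circ)\le2\gamma(G(x)+4Z)+D.$$

Since $G(x)\le\tilde H(x)$, inequality (8) follows. □

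The following lemma is the central step.

**Lemma 6.** *Let $B$ have a price system. Put $M=N+k$, and let tildes denote averages over independent samples $\omega_1,\dots,\omega_M$. Let $y\in B$ and $W\ge0$ be functions of $\omega_1,\dots,\omega_N$. Let $a,b\in B$ be symmetric functions of $\omega_1,\dots,\omega_M$. Suppose that we always have*

$$a\subseteq y\subseteq b,\qquad c(b)-c(a)\le W,\qquad \tilde f(a)-\tilde f(x^\circ)\le3\gamma\big(c(a)+c(x^\circ)\big). \tag{9}$$

*Then $f(y)\le(1+160\gamma)Z+8W$ with probability at least $1-e^{-k}$.*

**Proof.** Put $w=c(b)-c(a)$, so that $0\le w\le W$. Define

$$\bar H(\omega)=H(a,\omega)+w+s(b\setminus a,\omega).$$

We have $q(y,\omega)\le q(a,\omega)$, $c(y)\le c(b)$, and $m(y)\ge m(a)$. Hence

$$0\le H(y,\omega)\le\bar H(\omega)\quad\text{for every }\omega. \tag{10}$$

We first bound $A=\frac1M\sum_{j\le M}\bar H(\omega_j)$. Let $D$ be as in Lemma 5, with $n=M$. By (6) and (7), $c(a)+c(x^\circ)\le\tilde H(a)+3Z$. Combining (8) with (9) gives $(1-5\gamma)\tilde H(a)\le17\gamma Z+D$. Thus

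$$G(a)\le\tilde H(a)\le18\gamma Z+1.1D. \tag{11}$$

The definition of $G$, together with (S1) and (7), gives

$$m(b\setminus a)=w+G(a)-G(b)\le w+G(a),\qquad v(b\setminus a)\le c(b)\le w+G(a)+2Z.$$

By the definition of $D$,

$$\tilde s(b\setminus a)\le m(b\setminus a)+2\gamma\,(v+m)(b\setminus a)+D\le(1+4\gamma)(w+G(a))+4\gamma Z+D.$$

Using (11), we obtain

$$A\le(2+4\gamma)\big(w+\tilde H(a)\big)+4\gamma Z+D\le2.1\,(w+20\gamma Z)+4D.$$

Put $R_j=\bar H(\omega_j)/(w+20\gamma Z)$. Since $\|D\|_k\le4\gamma Z$,

$$\Big\|\frac1M\sum_{j=1}^MR_j\Big\|_k\le2.1+\frac{4\|D\|_k}{20\gamma Z}\le2.9. \tag{12}$$

The vector $(R_1,\dots,R_M)$ is exchangeable because $a$ and $b$ are symmetric. Consequently,

$$\begin{aligned}
\mathsf E\Big[\Big(\frac{f(y)-Z}{W+20\gamma Z}\Big)^k\Big]
&=\mathsf E\prod_{j=N+1}^{M}\frac{H(y,\omega_j)}{W+20\gamma Z}&&\text{(condition on }\omega_1,\dots,\omega_N\text{ and use (6))}\\
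&\le\mathsf E\prod_{j=N+1}^MR_j&&\text{(by (10) and }w\le W)\\
&=\mathsf E\Big[\binom Mk^{-1}\sum_{|J|=k}\ \prod_{j\in J}R_j\Big]&&\text{(exchangeability)}\\
&\le 2.9^k&&\text{(Maclaurin's inequality and (12)).}
\end{aligned}$$

By Markov's inequality, $f(y)-Z>8(W+20\gamma Z)$ has probability at most $(2.9/8)^k\le e^{-k}$. □

### 6.2. Proof of Claim 1

Break all ties by a fixed ordering of $B$. Let $y$ have the largest value of $f$ among the minimizers of $\hat f_\theta$ over $B$. It suffices to bound $f(y)$.

For the analysis only, draw $k$ further samples, and put

$$g_t(x)=t\,c(x)+\frac1N\sum_{j=1}^{M}q(x,\omega_j).$$

Consider the five submodular functions

$$\hat f_{\theta-2h},\quad g_{\theta-h},\quad \hat f_\theta,\quad g_{\theta+h},\quad\hat f_{\theta+2h},$$

with respective minimizers $z,b,y,a,z'$ over $B$. Both $a$ and $b$ are symmetric in the $M$ samples. The difference between each function and its predecessor is

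$$h\,c\pm\frac1N\sum_{j>N}q(\cdot,\omega_j).$$

This is strictly increasing, by (B2) and $h>\lambda k/N$. Lemma 1 gives $z\supseteq b\supseteq y\supseteq a\supseteq z'$, which includes the first condition in (9).

Evaluating each minimizer at a neighboring price gives

$$\Phi_B(\theta+4h)\le\Phi_B(\theta+2h)+2h\,c(z')\le\Phi_B(\theta)+2h\,c(y)+2h\,c(z'),$$

$$\Phi_B(\theta-4h)\le\Phi_B(\theta-2h)-2h\,c(z)\le\Phi_B(\theta)-2h\,c(y)-2h\,c(z).$$

Adding these, we find $c(b)-c(a)\le c(z)-c(z')\le\Delta_B(\theta)$. This is the second condition, with $W=\Delta_B(\theta)$.

Finally, $a$ minimizes $\tilde f+(\theta'-1)c$, where $\theta'=(\theta+h)N/M$. Since $1-\gamma^2\le N/M\le1$, we have $|\theta'-1|\le3\gamma$. The third condition follows by comparing $a$ with $x^\circ$. Lemmas 4 and 6 now prove the claim. □

### 6.3. Proof of Claim 2

Use the price system of Lemma 4, so that $Z=Z_B\ge Z^*$. Let $\xi=q(x^\circ,\omega)-q(x^*,\omega)$. Properties 2 and 3 give $-\lambda c(x^\circ)\le\xi\le\lambda c(x^*)$, so $|\xi|\le\lambda Z$. Property 1 gives $\mathsf E|\xi|\le2Z$. Hence $\mathsf E\xi^2\le2\lambda Z^2$. By Bernstein's inequality,

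$$\hat f(x^\circ)-\hat f(x^*)\ge Z-Z^*-3\gamma Z,$$

except with probability at most $\exp(-9N\gamma^2/(4\lambda(1+\gamma)))\le e^{-k}$.

By Lemma 5 with $n=N$ and Markov's inequality, $D\le11\gamma Z$ except with probability at most $e^{-k}$. Suppose that both estimates hold. If $x\in B$ minimizes $\hat f_\theta$ over $X$, then (8) gives

$$2\gamma Z\ge(\theta-1)\big(c(x^*)-c(x)\big)\ge\hat f(x)-\hat f(x^*)\ge(1-2\gamma)G(x)+Z-Z^*-22\gamma Z.$$

Thus $Z-Z^*+(1-2\gamma)G(x)\le24\gamma Z$. It follows that $Z\le Z^*/(1-24\gamma)\le(1+25\gamma)Z^*$ and that $G(x)\le Z/2$. By (7), $c(x)\le2.5Z\le3Z^*$. □

### 6.4. Proof of Claim 3

Let $\psi(\theta)=\Phi_X(\theta+4h)-\Phi_X(\theta)$. Because $\Phi_X$ is nondecreasing and concave,

$$0\le\psi(\theta)\le\psi(1)\le4h\,c(\hat x)\qquad\text{for }\theta\ge1.$$

Also, $\Delta_X(\theta)=(\psi(\theta-4h)-\psi(\theta))/(2h)$. Therefore

$$\mathsf E[\Delta_X(\theta_l)]=\frac1{2h\gamma}\Big(\int_1^{1+4h}\psi-\int_{1+\gamma}^{1+\gamma+4h}\psi\Big)\le\frac{8h}{\gamma}c(\hat x)=16\gamma\,c(\hat x).$$

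By Markov's inequality, each $\Delta_X(\theta_l)$ exceeds $48\gamma c(\hat x)$ with probability at most $1/3$. All $r$ of them do so with probability at most $3^{-r}\le\delta/2$. □

## 7. Conclusion

After a small change in the first-stage price, a submodular block of any size counts as a single decision in the sample bound. For $\lambda\ge2$ and small $\epsilon,\delta$, the sample complexity of instances covered by $\kappa$ blocks is $\Theta((\lambda/\epsilon^2)\ln(\kappa/\delta))$.

The results have two limitations. First, the bracketing argument uses exact minimizers of the sample problems. Second, we do not know small block covers for facility location or for Steiner forest on general graphs, so our bound for those problems retains the factor $\ln|X|$. It would also be interesting to know whether the $\ln\ln|X|$ growth in Theorem 3(b) is the worst case for unmodified SAA on one block.

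## Appendix. Remaining Proofs

**Proof of Lemma 2.** Assume $p>0$, as the case $p=0$ is trivial. For $\tau\ge1$, put $\beta=\tau k/\gamma$ and $\alpha=\beta\lambda/n$. Then $\alpha/\tau\le1$ and $(n/\lambda)(\alpha/\tau)^2\le k$. For $\xi\in[0,1]$, convexity gives $e^{\pm\alpha\xi}\le1+\xi(e^{\pm\alpha}-1)$. Using independence and then comparing power series,

$$\ln\mathsf E\,e^{\pm\beta(Y-p)}\le\frac{np}{\lambda}(e^\alpha-1-\alpha)\le\frac{np}{\lambda}\Big(\frac\alpha\tau\Big)^2(e^\tau-1-\tau)\le pk(e^\tau-1-\tau).$$

For every real $u$, we have $u_+^k\le(k/(e\beta))^ke^{\beta u}$. Hence

$$\big\|(\pm(Y-p)-2\gamma(1+p))_+\big\|_k\le\frac{\gamma}{e\tau}\exp\big(p(e^\tau-1-\tau)-2\tau(1+p)\big).$$

If $p\ge1$, take $\tau=1$; the right side is at most $\gamma$. If $p<1$, take $\tau=1+\ln(1/p)$; the right side is at most $\gamma e^{e-3}p^2\le\gamma p$. Adding the bounds for the two signs proves the lemma. □

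**Proof of Lemma 3.** Let $\Sigma$ be the set of linear extensions of $V$ that list the elements of $x^\circ$ first. For $\sigma\in\Sigma$, let $P_i$ be the set of elements preceding $i$, and put $g_i^\sigma=g(P_i\cup\{i\})-g(P_i)$. For every prefix $x$ of $\sigma$, including $x^\circ$ and $V$, we have $g^\sigma(x)=g(x)-g(\emptyset)$.

If $g$ is submodular, $x\in B$, and $i\in x$, then

$$g\big(x\cap(P_i\cup\{i\})\big)-g(x\cap P_i)\ge g_i^\sigma.$$

Summing over $i\in x$ gives $g(x)-g(\emptyset)\ge g^\sigma(x)$. Thus every convex combination of the maps $g\mapsto g^\sigma$ satisfies parts 1 and 2.

By the minimax theorem, some combination also satisfies part 3 provided the following holds. For each distribution $\mu$ on $B$, some $\sigma\in\Sigma$ has $\mathsf E_{x\sim\mu}\varphi^\sigma(x)\ge\varphi^\sigma(x^\circ)$.

Given $\mu$, put $z_i=\frac12(\Pr_\mu[i\in x]+\mathbf 1[i\in x^\circ])$. List $x^\circ$ first and its complement second, each in order of nonincreasing $z_i$, with ties broken by a fixed linear extension. This ordering $\sigma$ belongs to $\Sigma$, and every level set $\{i:z_i>u\}$ is a prefix of it. Hence

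$$\tfrac12\mathsf E_\mu\varphi^\sigma(x)+\tfrac12\varphi^\sigma(x^\circ)=\sum_iz_i\varphi_i^\sigma=\int_0^1\big(\varphi(\{i:z_i>u\})-\varphi(\emptyset)\big)\,du\ge\varphi^\sigma(x^\circ).\qquad□$$

**Proof of Theorem 3(a).** This is a standard testing argument (see Tsybakov 2009, chapter 2). The Kullback–Leibler divergence of Bernoulli laws satisfies $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$.

First take the single block $X=\{0,1\}$, with $c(x)=x$ and $q(x,\omega)=\lambda\omega(1-x)$. Let $\omega$ be Bernoulli with mean $p_\pm=(1\pm2\epsilon)/\lambda$. The only $(1+\epsilon)$-approximate decision is $1$ under $p_+$ and $0$ under $p_-$. Moreover, $\mathrm{KL}(p_+\|p_-)\le64\epsilon^2/\lambda$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-N\,\mathrm{KL}(p_+\|p_-)}$. Therefore

$$64N\epsilon^2/\lambda\ge\ln\frac1{4\delta}\ge\max\Big[\ln2,\ \frac13\ln\frac1\delta\Big]. \tag{13}$$

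Next take $X=\{0,1,\dots,\kappa\}$ and $\omega\in\{0,1\}^\kappa$. Let $c(0)=0$ and $q(0,\omega)=\lambda$. For $i\ge1$, let $c(i)=1$ and $q(i,\omega)=\lambda\omega^{(i)}$. The $\kappa$ sets $\{0,i\}$ are blocks covering $X$.

Under $\pi_0$, the coordinates of $\omega$ are independent with mean $(1+4\epsilon)/(2\lambda)$. Under $\pi_j$, the mean of coordinate $j$ is changed to $1/(2\lambda)$. Then $j$ is the only $(1+\epsilon)$-approximate decision under $\pi_j$, and $\mathrm{KL}(\pi_j\|\pi_0)\le16\epsilon^2/\lambda$.

Under $\pi_0$, some $j\ge1$ is returned with probability at most $1/\kappa$. The data-processing inequality, applied to this event, gives $16N\epsilon^2/\lambda\ge\frac78\ln\kappa-\ln2$. Together with (13), this yields $\ln\kappa\le92N\epsilon^2/\lambda$ and $\ln(1/\delta)\le192N\epsilon^2/\lambda$. Adding the two proves the bound. □

**Proof of Theorem 3(b).** As in the convex examples of Shalev-Shwartz et al. (2010), we exploit coordinates that the sample misses. Let $d=2N$, $V=\{-1,1\}^d$, $n=2^d$, and $X=2^V$. A scenario is a uniformly random direction $i\in\{1,\dots,d\}$. Let $E_i$ be the set of $n/2$ cube edges in direction $i$. Define

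$$q(x,i)=2\,|\{e\in E_i:e\not\subseteq x\}|,\qquad c(x)=|x|+\eta(x),\qquad \eta_z=\frac{4^{-d}}{8N}\prod_{j=1}^d(1+2z_j).$$

Then $\sum_z|\eta_z|=1/(8N)$. Each $q(\cdot,i)$ is submodular. Adding a point raises $c$ by at least $7/8$ and lowers $q$ by $0$ or $2$. Thus Properties 1–3 hold and $X$ is a block, with $\lambda=3$.

Let $\mathrm{cut}_i(x)$ count the edges of $E_i$ with exactly one end in $x$. Then

$$c(x)+q(x,i)=n+\mathrm{cut}_i(x)+\eta(x).$$

Let $J$ be the set of unsampled directions, so $|J|\ge d/2$. If $x$ cuts an edge in a sampled direction, then $\hat f(x)\ge n+7/(8N)>\hat f(\emptyset)$. So every minimizer is a union of subcubes obtained by fixing the coordinates in $J$, and on such unions $\hat f=n+\eta$.

The sum of $\eta$ over one such subcube is nonzero and has the sign of $\prod_{j\in J}z_j$. The unique minimizer is therefore $\bar x=\{z:\prod_{j\in J}z_j=-1\}$. It cuts every edge in every direction of $J$. Since $n\ge4$ and $Z^*\le f(\emptyset)=n$,

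$$f(\bar x)\ge n+n/4-1/8>1.2\,Z^*.\qquad□$$

**Proof of Theorem 4.** Use the parameters of Section 4 with $\kappa=1$, and take $B=X$, $x^\circ=x^*$, and $Z=Z^*$. Write $x\preceq x'$ if $x\triangle V_2\subseteq x'\triangle V_2$. Each $q(\cdot,\omega)$ is submodular for this lattice order, and additive set functions are modular for it. Put $\ell(x)=v(x\cap V_1)-v(x\cap V_2)$. If $x\preceq z\preceq x'$, then

$$\ell(x')-\ell(x)=v(x\triangle x'),\qquad x\cap x'\subseteq z\subseteq x\cup x'. \tag{14}$$

*The method.* Let $x_t$ minimize $\hat f+t\ell$, with ties broken by a fixed rule. Define

$$y_t=x_{t-h}\cup x_{t+h},\qquad W_t=\ell(x_{t-3h})-\ell(x_{t+3h}).$$

Draw $r$ independent uniform values of $t$ from $[-\gamma,\gamma]$. Return $y_t$ for the value with the smallest $W_t$.

*A price system.* Apply Lemma 3 to $f$ in the variable $x\triangle V_2$, and then reverse the signs of the coordinates of $\partial$ in $V_2$. In the original variable, $(\partial g)_i$ is again an average of increments from adding $i$. Thus $\partial c=v$, and $s=-\partial q$ satisfies (S1)–(S3) as in Lemma 4. Here (S3) says that $m_i\ge v_i$ on $x^\circ$ and $m_i\le v_i$ elsewhere.

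To obtain (S4), we make two changes, both of which preserve (S1)–(S3). First, for $i\in x^\circ$, multiply $s_i$ by $v_i/m_i$, so that $m(x^\circ)=c(x^\circ)$. Second, for each $\omega$, visit the elements $i\notin x^\circ$ in a fixed order. Lower each $s_i(\omega)$ to the least nonnegative value that preserves (S2).

Now every $i$ with $s_i(\omega)>0$ belongs to some minimizer of $q(\cdot,\omega)+s(\cdot,\omega)$. These minimizers form a sublattice for $\preceq$. Its greatest element contains all such $i$ in $V_1$, and its least element contains all such $i$ in $V_2$. Since $q\ge0$,

$$s(V_l,\omega)\le q(x^\circ,\omega)+s(x^\circ,\omega)\qquad(l=1,2).$$

Taking expectations gives $m(V_l)\le Z$. Hence $c(x^\circ)+m(V\setminus x^\circ)=m(V)\le2Z$, which is (S4).

*Bracketing.* Let $x_t^+$ minimize $c+t\ell+\frac1N\sum_{j\le M}q(\cdot,\omega_j)$, with ties broken by a fixed ordering of $X$. By (B2), $|q(x,\omega)-q(x',\omega)|\le\lambda v(x\triangle x')$. By (14) and (4), the functions $h\ell\pm\frac1N\sum_{j>N}q(\cdot,\omega_j)$ are therefore strictly increasing for $\preceq$. For fixed $t\in[-\gamma,\gamma]$, Lemma 1 gives

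$$x_{t-3h}\succeq x^+_{t-2h}\succeq x_{t-h}\succeq x_t^+\succeq x_{t+h}\succeq x^+_{t+2h}\succeq x_{t+3h}.$$

Set $a=x_t^+$ and $b=x^+_{t-2h}\cup x^+_{t+2h}$. By (14), $a\subseteq y_t\subseteq b$ and

$$c(b)-c(a)\le v(x^+_{t-2h}\triangle x^+_{t+2h})\le W_t.$$

Also, $a$ minimizes $\tilde f+(N/M-1)c+(N/M)t\ell$, which differs from $\tilde f$ by at most $3\gamma c$. So (9) holds. By Lemma 6, $f(y_t)\le(1+160\gamma)Z+8W_t$ except with probability $e^{-k}$.

*Choosing $t$.* Except with probability $e^{-k}$, the first $N$ samples have $D\le11\gamma Z$. On that event, let $|t|\le2\gamma$. By optimality of $x_t$ and (7),

$$\hat f(x_t)-\hat f(x^\circ)\le2\gamma\,(G(x_t)+3Z).$$

Then (8) gives $(1-4\gamma)G(x_t)\le25\gamma Z$, so $|\ell(x_t)|\le c(x_t)\le3Z$. The average of $W_t\ge0$ over $[-\gamma,\gamma]$ is therefore

$$\frac1{2\gamma}\Big(\int_{-\gamma-3h}^{-\gamma+3h}\ell(x_t)\,dt-\int_{\gamma-3h}^{\gamma+3h}\ell(x_t)\,dt\Big)\le36\gamma Z.$$

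Thus the selected $W_t$ is at most $108\gamma Z$, except with probability $3^{-r}$. In total, with probability at least $1-(r+1)e^{-k}-3^{-r}\ge1-\delta$, the output costs at most $(1+1024\gamma)Z\le(1+\epsilon)Z^*$. □

**Proof of Corollary 1.** Suppose first that the graph is bipartite, with sides $V_1$ and $V_2$. The recourse cost is the minimum of $\sum_iv_i^\omega(z_i-x_i)_+$ over the indicator vectors $z$ of covers of the scenario's edges. This satisfies (B2).

Complement the coordinates in $V_2$ of both $x$ and $z$. The covering constraints become $z_i\ge z_j$, so they define a lattice. Each cost term remains a nonnegative multiple of the positive part of a difference, so it is submodular. Partial minimization preserves submodularity, and Theorem 4 applies. In these variables, each sample problem and each recourse problem is a minimum-cut problem.

For a general graph, use the bipartite double cover (Nemhauser and Trotter 1975). Replace each vertex $i$ by two copies $i',i''$ with the same prices as $i$. Replace each edge $ij$ by $i'j''$ and $i''j'$. Duplicating an optimal policy shows that the new optimal value is at most $2Z^*$. Conversely, buying a vertex as soon as either copy is bought turns any policy for the new instance into a feasible policy of no greater cost. Applying the bipartite result with $\epsilon/2$ completes the proof. □

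## References

Bach F (2013) Learning with submodular functions: A convex optimization perspective. *Foundations Trends Machine Learn.* 6(2–3):145–373.

Baveja A, Chavan A, Nikiforov A, Srinivasan A, Xu P (2023) Improved sample-complexity bounds in stochastic optimization. *Oper. Res.*, https://doi.org/10.1287/opre.2018.0340.

Bousquet O, Elisseeff A (2002) Stability and generalization. *J. Machine Learn. Res.* 2:499–526.

Bousquet O, Klochkov Y, Zhivotovskiy N (2020) Sharper bounds for uniformly stable algorithms. *Proc. 33rd Conf. Learn. Theory*, 610–626.

Campi MC, Garatti S (2008) The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19(3):1211–1230.

Carmon D, Livni R, Yehudayoff A (2024) The sample complexity of ERMs in stochastic convex optimization. *Proc. AISTATS*; arXiv:2311.05398.

Charikar M, Chekuri C, Pál M (2005) Sampling bounds for stochastic optimization. *Proc. APPROX-RANDOM*, 257–269.

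Cheng H, Zheng Y, Molinaro M, Basu A (2026) Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications* (Gordon and Breach, New York), 69–87.

Gupta A, Pál M, Ravi R, Sinha A (2004) Boosted sampling: Approximation algorithms for stochastic optimization. *Proc. 36th ACM Sympos. Theory Comput.*, 417–426.

Kleywegt AJ, Shapiro A, Homem-de-Mello T (2002) The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.* 12(2):479–502.

Levi R, Perakis G, Uichanco J (2015) The data-driven newsvendor problem: New bounds and insights. *Oper. Res.* 63(6):1294–1306.

Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Math. Oper. Res.* 32(4):821–839.

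Liu H, Tong J (2024) New sample complexity bounds for sample average approximation in heavy-tailed stochastic programming. *Proc. 41st Internat. Conf. Machine Learn.*

Nemhauser GL, Trotter LE (1975) Vertex packings: Structural properties and algorithms. *Math. Programming* 8:232–248.

Nguyen-Cung T, Nguyen BT (2026) Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Rockafellar RT, Wets RJB (1976) Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Math. Programming Stud.* 6:170–187.

Shalev-Shwartz S, Shamir O, Srebro N, Sridharan K (2010) Learnability, stability and uniform convergence. *J. Machine Learn. Res.* 11:2635–2670.

Shmoys DB, Swamy C (2006) An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *J. ACM* 53(6):978–1012.

Srinivasan A (2007) Approximation algorithms for stochastic and risk-averse optimization. *Proc. 18th ACM-SIAM Sympos. Discrete Algorithms*, 1305–1313.

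Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer, New York).
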